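# Sparse and Dense Optimal Exploration in Position-based Bandits with Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bandit problem of placing $K$ ads in $L$ slots whose position bias is unknown. Komiyama, Honda and Takeda characterized its regret constant $C^*$ by a semi-infinite program, and we study how far that program can be simplified. An explicit exploration by $K-1$ adjacent exchanges is within a factor $1/(1-\theta_1)$ of optimal, where $\theta_1$ is the largest click rate. This factor is sharp, and under an explicit small-click-rate condition the exploration is exactly optimal. For large click rates, another explicit sum gives $C^*$ up to universal constants, provided that the non-click probabilities of compared arms differ by at most a factor of two. Exact optimality, however, can require dense exploration. For all $2\le L<K$, we construct an open set of instances with click rates near one on which every asymptotically optimal algorithm draws at least $KL/4$ different suboptimal allocations $\Omega(\log T)$ times each. This count is tight up to a factor of four.

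## 1 Introduction

A web page that shows several advertisements must decide which ads to display and in what order. The position-based model describes a click probability as the product of the attractiveness of an ad and the visibility of a slot. A learner who knows neither factor has to display suboptimal lists. This paper asks which lists are needed and how much they cost.

When the visibilities are known, the answer is short. Lagrée et al. [6] derived an explicit regret lower bound with one term for each of the $K-L$ suboptimal arms, and Vorobev and Gusev [11] gave a bound of the same form for general slot effects. The corresponding exploration uses one list per suboptimal arm.

Komiyama et al. [5] treated unknown visibilities. They proved a lower bound $C^*\log T$ of Graves–Lai type [4] and matched it, under a uniqueness assumption, with the PMED-Hinge algorithm. The constant $C^*$ is the value of a linear program with infinitely many constraints. Their algorithm solves this program by a cutting-plane method and splits the solution into $O(K^2)$ permutations. The explicit estimate of $C^*$ in that paper is an upper bound $O(K/\Delta)$ in terms of a smallest gap $\Delta$.

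Later algorithms such as BubbleRank [8], GRAB [3] and UniRank [2] explore by local changes of the list, and the last two have $O((K/\Delta)\log T)$ regret. These upper bounds do not say how much is lost by exploring locally, and the lower bound of Lattimore et al. [7] concerns the worst case. To our knowledge, $C^*$ has not been evaluated explicitly, even up to a constant factor, and it has not been known whether a superlinear number of permutations is ever needed.

We make three contributions. First, we prove a closed-form lower bound, which shows that adjacent exchanges lose at most a sharp factor $1/(1-\theta_1)$ and lose nothing when click rates are small enough (Section 3). Second, we determine $C^*$ up to universal constants under a gap condition that permits click rates arbitrarily close to one (Section 4). Third, we construct instances on which optimal exploration needs $\Omega(KL)$ lists, although the model has only $K+L-1$ parameters (Section 5). The $O(K^2)$ length of the decomposition in [5] therefore cannot be improved.

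## 2 Problem Setup

Let $2\le L<K$. An instance consists of parameters $1>\theta_1>\dots>\theta_K>0$ and $1=\kappa_1>\dots>\kappa_L>0$. The learner knows the order of the slots and that $\kappa_1=1$. In each round it draws an *allocation* $v=(v_1,\dots,v_L)$ of distinct arms. Arm $i$ in slot $m$ yields an observed, independent Bernoulli reward of mean $\mu_{i,m}=\theta_i\kappa_m$.

The regret of one draw is $\Delta(v)=\sum_m\kappa_m(\theta_m-\theta_{v_m})$. It is positive on the set $\mathcal V$ of allocations other than $(1,\dots,L)$. Let $N_v(T)$ count the draws of $v$ in $T$ rounds, and let $\mathrm{Reg}(T)=\sum_v\Delta(v)N_v(T)$. An algorithm is *strongly consistent* if $\mathbb E[\mathrm{Reg}(T)]=o(T^a)$ for every $a>0$ and all parameters, with the arms in any order.

Put $\kappa_m=0$ for $m>L$, and
$$a_l=\theta_l-\theta_{l+1},\qquad b_l=\kappa_l-\kappa_{l+1},\qquad p(j)=\min(j-1,L).$$
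Arm $j\ge2$ has to be compared with arm $p(j)$.

A vector $x\in\mathbb R^K$ with $x_1=0$ defines parameters $\theta_i'=\theta_ie^{x_i}$ and $\kappa'_m=\kappa_me^{-x_m}$, which leave the rewards of $(1,\dots,L)$ unchanged. We call $x$ an *alternative* if $\theta'\in(0,1)^K$, $\kappa'_1>\dots>\kappa'_L$, and $\theta'_j\ge\theta'_{p(j)}$ for some $j\ge2$. Let $d$ be the Bernoulli KL divergence and
$$D_v(x)=\sum_{m\le L}d\big(\mu_{v_m,m},\ \mu_{v_m,m}e^{x_{v_m}-x_m}\big).$$
The constant of [5] is
$$C^*=\min_{w\in[0,\infty)^{\mathcal V}}\Big\{\sum_vw_v\Delta(v)\ :\ \sum_vw_vD_v(x)\ge1\text{ for every alternative }x\Big\}.\tag{1}$$
That paper uses the variables $q_{i,m}=\sum_{v:v_m=i}w_v$, and the two forms are equivalent by Birkhoff's theorem. The minimum is attained because the feasible set is closed and $\Delta>0$ on $\mathcal V$.

We use one result from [5, Lemma 1 and Theorem 2]. Every strongly consistent algorithm satisfies
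$$\liminf_{T\to\infty}\sum_v\frac{\mathbb E[N_v(T)]}{\log T}D_v(x)\ge1\quad\text{for every alternative }x,\tag{2}$$
and hence $\mathbb E[\mathrm{Reg}(T)]\ge(C^*-o(1))\log T$.

For $m\le p(i)$, the *insertion* $v^{i,m}$ is obtained from $(1,\dots,K)$ by moving arm $i$ to slot $m$, shifting arms $m,\dots,i-1$ down by one, and keeping the first $L$ entries. We write $G_{i,m}=\Delta(v^{i,m})$. The $K-1$ allocations $v^{j,p(j)}$ are the *adjacent exchanges*. Each swaps two neighbors or replaces the last displayed arm.

## 3 Regret Lower Bound

We begin by distributing the regret of an allocation over its misplaced arms. Extend $v$ to a permutation by putting the undisplayed arms in slots $L+1,\dots,K$ in increasing order. A pair $(i,m)$ with $v_m=i$ is a *promotion* if $m\le p(i)$, and a *demotion* if $m>i$. The proofs for this section are in Appendix B.

**Lemma 1.** (Decomposition of the regret) *Let $\alpha_1,\dots,\alpha_{L-1}\in[0,1]$ and $\alpha_L=1$. Put*
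$$U_{l,m}=a_l(\kappa_m-\kappa_l+\alpha_lb_l),\qquad W_{i,l}=b_l\big(\theta_i-\theta_l+(1-\alpha_l)a_l\big).$$
*Then*
$$\Delta(v)=\sum_{\text{promotions }(i,m)}\Big[\sum_{l=m}^{\min(i,L)-1}U_{l,m}+\kappa_m(\theta_L-\theta_i)_+\Big]+\sum_{\text{demotions }(i,m)}\ \sum_{l=i}^{\min(m-1,L)}W_{i,l}.\tag{3}$$
*When all $\alpha_l=1$, the bracket equals $G_{i,m}=\sum_{m\le k\le l<i}b_ka_l$.*

For $l<L$ and $j>L$, let
$$\lambda_l=\frac{(\theta_l-\theta_{l+1})(\kappa_l-\kappa_{l+1})}{d(\mu_{l+1,l},\mu_{l,l})+d(\mu_{l,l+1},\mu_{l+1,l+1})},\qquad\lambda_j=\frac{\kappa_L(\theta_L-\theta_j)}{d(\mu_{j,L},\mu_{L,L})}.$$
The sum $C_{\rm adj}=\sum_{l<L}\lambda_l+\sum_{j>L}\lambda_j$ is the cost of a feasible solution of (1) supported on the adjacent exchanges.

**Theorem 2.** (Closed form) *For every instance,*
$$(1-\theta_1)\,C_{\rm adj}\le C^*\le C_{\rm adj}.$$
*Moreover, $C^*=C_{\rm adj}$ if*
$$\frac1{\theta_L}-\frac1{\theta_{L-1}}\ge2\qquad\text{and}\qquad\min\Big\{\frac{\theta_{l+1}}{\theta_l},\frac{\kappa_{l+1}}{\kappa_l}\Big\}\ge\theta_1\quad\text{for }2\le l<L.\tag{4}$$

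The proof uses only $K-1$ alternatives. For each $l<L$, one of them makes all arms after $l$ more attractive and all slots after $l$ less visible by a common factor. Only an arm that crosses position $l$ can detect this change. At small click rates, a longer crossing gains information no faster than it gains regret in (3).

For comparison, let
$$t_j=\min_{m\le p(j)}\frac{G_{j,m}}{d(\mu_{j,m},\mu_{p(j),m})}\qquad(2\le j\le K).$$
The constant for known position bias is $C_{\rm known}=\sum_{j>L}t_j$ [6, Theorem 6].

**Remark 3.** Every instance satisfies (4) after $\theta$ is multiplied by a small enough constant. So do six of the eight parameter sets estimated from search logs in [5, Table 1], namely rows 1–4, 6 and 8. The other two have $\theta_1<0.08$. Under (4), the proof also gives
$$C^*-C_{\rm known}=\sum_{l<L}\lambda_l .$$
The price of not knowing the position bias is then independent of the number and the quality of the suboptimal arms.

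**Theorem 4.** (Sharpness) *For every $\bar\theta\in(0,1)$, the infimum of $C^*/C_{\rm adj}$ over all instances with $L=2$, arbitrary $K$ and $\theta_1=\bar\theta$ equals $1-\bar\theta$.*

The example builds on the observation in [6] that the first slot is the best place to explore when the optimal arms are nearly equal.

## 4 Large Click Rates

By Theorem 4, adjacent exchanges can lose an unbounded factor as $\theta_1\to1$. A constant factor is restored by letting each comparison choose its own slot. Let
$$S=C_{\rm known}+\sum_{l<L}\min\{\lambda_l,t_{l+1}\}.$$

**Theorem 5.** (Order of the regret constant) *Assume that $1-\theta_j\le2(1-\theta_{p(j)})$ for all $j\ge2$. Then*
$$S/112\le C^*\le16\,S,$$
*and (1) has a feasible solution of cost at most $16S$ supported on at most $2(K-1)$ allocations.*

The assumption always holds if $\theta_1\le1/2$. In general, it asks that no gap $\theta_{p(j)}-\theta_j$ exceed the distance from $\theta_{p(j)}$ to one. The proof, in Appendix C, uses alternatives that rescale only an interval of the list. The intervals are chosen so that the costs of those through any one position decrease geometrically.

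## 5 Number of Allocations

We now show that exact optimality can require many more allocations. Let $\mathcal P$ be the set of all pairs $(i,m)$ with $m\le p(i)$, with the pairs having $i=L$ removed when $K\ge L+2$.

**Theorem 6.** (Dense exploration is necessary) *For all $2\le L<K$, there is a nonempty open set of instances with the following property. For each instance in the set there is $\epsilon>0$ such that any strongly consistent algorithm with $\limsup_T\mathbb E[\mathrm{Reg}(T)]/\log T\le C^*+\epsilon$ on that instance satisfies, for all large $T$:*

1. *For every $(i,m)\in\mathcal P$, arm $i$ is drawn in slot $m$ at least $\epsilon\log T$ times in expectation.*
2. *At least $\max\{L(K-L),KL/4\}$ allocations $v\in\mathcal V$ have $\mathbb E[N_v(T)]\ge\epsilon\log T$.*

*Every optimal solution of (1) on these instances has at least that many positive entries.*

For $K=L+1$, every arm must therefore be tried in every slot above its own.

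**Remark 7.** Program (1) depends on $w$ only through the $L(K-1)$ numbers $q_{i,m}$ with $i\ne m$. By Carathéodory's theorem for cones, it always has an optimal solution with at most $L(K-1)$ positive entries. The count in Theorem 6 is thus tight up to a factor of four, and up to $1+o(1)$ as $K/L\to\infty$. The instances have click rates near one, and we do not quantify $\epsilon$. They satisfy the assumption of Theorem 5, so dense exploration gains at most a constant factor on them.

The proof is in Appendix D. For small gaps, (1) becomes a problem of designing an electrical network with prescribed effective resistances, as in the theory of block designs [10, 1]. We read the dual solution as a configuration of points in Euclidean space, a device also used in [9]. Our parameters force these points to form a regular simplex. Kirchhoff's law then forces each slot above the last to divide its exploration equally among the lower vertices.

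## 6 Conclusion

The regret constant of the position-based bandit with unknown position bias has a closed form under condition (4), and this form is always accurate to a factor $1-\theta_1$. At click rates near one, optimal exploration can need $\Theta(KL)$ allocations, so a decomposition as long as the one in PMED is unavoidable in general. It remains open how many allocations are needed to come within a factor $1+\epsilon$ of $C^*$.

## A Facts

**Fact 8.** (Weak duality) *Suppose that alternatives $x^s$ and numbers $\beta_s\ge0$ satisfy $\sum_s\beta_sD_v(x^s)\le c\,\Delta(v)$ for all $v$. Then $\sum_s\beta_s\le c\,C^*$.*

To see this, multiply by an optimal $w_v$ and sum over $v$.

**Fact 9.** *For $y,y'\in(0,1)$, we have $d(y,y')\le(y-y')^2/(y'(1-y'))$. If $y<y'$, then*
$$\min\{d(y,y'),d(y',y)\}\ge\frac{(y'-y)^2}{2y'(1-y)},\qquad d(y',y)\le\frac{y'}y\,d(y,y').$$

*Proof.* The first bound is the usual $\chi^2$ bound. The others follow from
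$$d(y,y')=\int_y^{y'}\frac{t-y}{t(1-t)}\,dt,\qquad d(y',y)=\int_y^{y'}\frac{y'-t}{t(1-t)}\,dt.$$
For the last one, use $1/y'\le1/t\le1/y$ and $\int\frac{y'-t}{1-t}dt\le\int\frac{t-y}{1-t}dt$, which holds because $1/(1-t)$ is increasing. □

**Fact 10.** *Let $F_r(y)=d(y,ry)$ and $h(r)=r-1-\log r$, where $r>0$ and $r\ne1$. Let $0<y_0\le y$ and $\bar y=\max\{y,ry\}<1$. Then $F_r(y)/y$ is increasing in $y$, and*
$$yh(r)\le F_r(y)\le\frac{yh(r)}{1-\bar y},\tag{5}$$
$$\frac{F_r(y)}{F_r(y_0)}\le1+\frac{y-y_0}{y_0(1-\bar y)},\tag{6}$$
$$\frac{F_r(y)}{F_r(y_0)}\le2\Big(1+\frac{y-y_0}{y_0(1-r)}\Big)\quad\text{if }r<1.\tag{7}$$

*Proof.* We have $F_r(y)=\int_1^r\frac{s-1}s\cdot\frac y{1-sy}\,ds$, which gives the monotonicity and (5). Inequality (6) follows from
$$\frac{y/(1-sy)}{y_0/(1-sy_0)}=1+\frac{y-y_0}{y_0(1-sy)}.\tag{8}$$
Now let $r<1$. The function $(1-s)/(1-sy)$ decreases in $s$. Also $(1-r)\log(1/r)\le2h(r)$, since $\log(1/r)\ge2(1-r)/(1+r)$. Hence
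$$\frac{yh(r)}{1-ry}\le F_r(y)\le\frac{2yh(r)}{1-ry},$$
and (8) with $s=r$ gives (7). □

## B Proofs of Regret Lower Bound

*Proof of Lemma 1.* Substituting $\kappa_m=\sum_{k\ge m}b_k$ and $\theta_i=\theta_K+\sum_{l\ge i}a_l$ gives
$$\Delta(v)=\sum_{k\le L}\sum_{l<K}b_ka_l\,n_{k,l},\qquad n_{k,l}=\min(k,l)-|\{m\le k:v_m\le l\}|.$$
For $k\le l$, the number $n_{k,l}$ counts the promotions $(i,m)$ with $m\le k\le l<i$. For $l\le k$, it counts the demotions $(i,m)$ with $i\le l\le k<m$.

Charge the terms with $k<l$ to the promotions and those with $l<k$ to the demotions. Split the terms with $k=l$ in proportions $\alpha_l$ and $1-\alpha_l$. This yields (3).

The insertion $v^{i,m}$ has one promotion, and its demotions have the form $(l,l+1)$. Since $W_{l,l}=0$ when $\alpha_l=1$, the last claim follows. □

*Proof of Theorem 2.* Let $r_l=\theta_l/\theta_{l+1}$, $I_l^\uparrow=F_{r_l}(\mu_{l+1,l})$ and $I_l^\downarrow=F_{1/r_l}(\mu_{l,l+1})$, so that $\lambda_l=a_lb_l/(I_l^\uparrow+I_l^\downarrow)$.

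**Upper bound.** Give $v^{l+1,l}$ the weight $1/(I_l^\uparrow+I_l^\downarrow)$ for $l<L$, and give $v^{j,L}$ the weight $1/d(\mu_{j,L},\mu_{L,L})$ for $j>L$. If $\theta'_{l+1}\ge\theta'_l$, then $\theta'_{l+1}\kappa'_l\ge\mu_{l,l}$ and $\theta'_l\kappa'_{l+1}\le\mu_{l+1,l+1}$. If $\theta'_j\ge\theta'_L$, then $\theta'_j\kappa'_L\ge\mu_{L,L}$. In either case the corresponding exchange alone meets the constraint. The total cost is $C_{\rm adj}$.

**The alternatives.** For $l<L$, let $x^l_i=\mathbf 1\{i>l\}\log r_l$. This is an alternative with $\theta'_{l+1}=\theta'_l$. It multiplies the mean of a promotion with $m\le l<i$ by $r_l$, divides the mean of a demotion with $i\le l<m\le L$ by $r_l$, and changes no other mean.

For $j>L$, let $x^j_i=\mathbf 1\{i=j\}\log(\theta_L/\theta_j)$. This alternative affects only the promotions of arm $j$.

**General lower bound.** Define $\tilde I_l^\uparrow,\tilde I_l^\downarrow,\tilde\lambda_l,\tilde\lambda_j$ by replacing $F_r(y)$ with $yh(r)$. By (5), $\tilde\lambda_s\ge\lambda_s$ for all $s\ne L$. Take $\alpha_l=\tilde I_l^\uparrow/(\tilde I_l^\uparrow+\tilde I_l^\downarrow)$. Since $b_l\le\kappa_l$ and $a_l\le\theta_l$,
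$$\begin{aligned}
\tilde\lambda_l\,\mu_{i,m}h(r_l)&\le\alpha_la_lb_l\,\kappa_m/\kappa_l\le U_{l,m}&&(m\le l<i),\\
\tilde\lambda_l\,\mu_{i,m}h(1/r_l)&\le(1-\alpha_l)a_lb_l\,\theta_i/\theta_l\le W_{i,l}&&(i\le l<m),\\
\tilde\lambda_j\,\mu_{j,m}h(\theta_L/\theta_j)&=\kappa_m(\theta_L-\theta_j)&&(j>L).
\end{aligned}$$
All true and alternative means are at most $\theta_1$. Thus (3) and (5) give $\sum_{s\ne L}\tilde\lambda_sD_v(x^s)\le\Delta(v)/(1-\theta_1)$, and Fact 8 applies.

**Equality under (4).** Now take $\alpha_l=I_l^\uparrow/(I_l^\uparrow+I_l^\downarrow)$. For $2\le l<L$, condition (4) says that $b_l\le\kappa_l(1-\theta_1)$ and $a_l\le\theta_l(1-\theta_1)$. For $m\le l<i$, the monotonicity of $F_r(y)/y$ and (6) give
$$\lambda_lF_{r_l}(\mu_{i,m})\le\frac{\theta_i}{\theta_{l+1}}\,\alpha_la_lb_l\Big(1+\frac{\kappa_m-\kappa_l}{\kappa_l(1-\theta_l)}\Big)\le\frac{\theta_i}{\theta_{l+1}}U_{l,m}.\tag{9}$$
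Similarly, for $i\le l<m\le L$,
$$\lambda_lF_{1/r_l}(\mu_{i,m})\le(1-\alpha_l)a_lb_l\Big(1+\frac{\theta_i-\theta_l}{\theta_l(1-\theta_1)}\Big)\le W_{i,l}.$$
For $l=1$ no condition is needed, because $m=1$ in the first display and $i=1$ in the second.

For $j>L$ and $\delta=\theta_L-\theta_j$, inequality (6) gives
$$\lambda_j\,d(\mu_{j,m},\mu_{L,m})\le\kappa_m\delta+\delta(\kappa_m-\kappa_L)\frac{\theta_L}{1-\theta_L}.$$
The last term vanishes for $m=L$. For $m<L$, inequality (9) with $i=j$ and $l=L-1$ leaves unused at least
$$\frac\delta{\theta_L}U_{L-1,m}\ge\frac\delta{\theta_L}\,\alpha_{L-1}a_{L-1}(\kappa_m-\kappa_L).$$
By Facts 9 and 10, $I_l^\downarrow\le d(\mu_{l,l},\mu_{l+1,l})\le r_lI_l^\uparrow$, so $\alpha_{L-1}\ge\theta_L/(\theta_{L-1}+\theta_L)$. The unused amount therefore covers the last term if
$$\frac{\theta_{L-1}-\theta_L}{\theta_{L-1}+\theta_L}\ge\frac{\theta_L}{1-\theta_L}.$$
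This is the first condition in (4). Hence $\sum_{s\ne L}\lambda_sD_v(x^s)\le\Delta(v)$ for all $v$, and Fact 8 gives $C^*\ge C_{\rm adj}$.

Taking $v=v^{j,m}$ in this inequality also shows that $t_j=\lambda_j$ for $j>L$, as used in Remark 3. □

*Proof of Theorem 4.* For small $\eta>0$, take $\kappa_2=\eta$, $\theta_2=\bar\theta-\eta^2$, and distinct gaps $\delta_j=\theta_2-\theta_j\in[\eta,2\eta]$ for $j>2$. Give $v^{2,1}$ the weight $1/(2\eta^4)$, and give $v^{j,1}$ the weight $1/d(\theta_j,\theta_2-\eta^2)$.

By Pinsker's inequality, the first weight handles every alternative with $|\theta'_2-\theta_2|\ge\eta^2$. Every other alternative has $\theta'_j>\theta_2-\eta^2$ for some $j>2$, and is handled by $v^{j,1}$.

The cost of $v^{2,1}$ does not depend on $K$. Since $G_{j,1}\le\delta_j+\eta^2$, the cost of $v^{j,1}$ is at most $(1+o(1))\,2\bar\theta(1-\bar\theta)/\delta_j$ as $\eta\to0$. On the other hand, $\lambda_j=(1+o(1))\,2\bar\theta/\delta_j$. Both estimates are uniform in $j$. Letting $K\to\infty$ and then $\eta\to0$ shows that the infimum is at most $1-\bar\theta$. Theorem 2 gives the reverse inequality. □

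## C Proof of Theorem 5

**Upper bound.** We handle each comparison separately and add the weights. If $\lambda_l\le t_{l+1}$, we compare $l+1$ with $l$ by the adjacent exchange, at cost $\lambda_l$.

For any other comparison $(j,p)$ with $p=p(j)$, let $m$ attain $t_j$, and put $y=\mu_{j,m}$ and $y'=\mu_{p,m}$. Give the weight $8/d(y,y')$ to $v^{j,m}$ and, if $m<p$, to $v^{p,m}$. This costs at most $16t_j$, because $G_{p,m}\le G_{j,m}$.

Suppose that $\theta'_j\ge\theta'_p$, and let $z$ be the point of $[y,y']$ nearest to $\theta'_j\kappa'_m$. The assumption implies $1-y\le2(1-y')$, so Fact 9 gives
$$d(y,\theta'_j\kappa'_m)+d(y',\theta'_p\kappa'_m)\ge d(y,z)+d(y',z)\ge\frac{(y'-y)^2}{4y'(1-y)}\ge\frac{d(y,y')}8.$$
The second term on the left is zero when $m=p$. The constraint is therefore met.

**Lower bound.** Call $l<L$ *steep* if $b_l>3\kappa_l(1-\theta_l)$. We bound three parts of $S$.

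*Suboptimal arms.* For $j>L$ we have $t_jd(\mu_{j,m},\mu_{L,m})\le G_{j,m}$. Lemma 1 and Fact 8, with the alternatives $x^j$, give $C_{\rm known}\le C^*$.

*Indices that are not steep.* Use $x^l$ and $\alpha_l=I_l^\uparrow/(I_l^\uparrow+I_l^\downarrow)$. The first inequality in (9) holds for every instance, and here it gives $\lambda_lF_{r_l}(\mu_{i,m})\le3U_{l,m}$. For a demotion, (7) gives
$$\lambda_lF_{1/r_l}(\mu_{i,m})\le2(1-\alpha_l)a_lb_l\Big(1+\frac{\theta_i-\theta_l}{a_l}\Big)\le2W_{i,l}.$$
The sum of $\lambda_l$ over these indices is thus at most $3C^*$.

*Steep indices.* A steep $l$ has $\theta_l>2/3$ and $a_l\le1-\theta_l$, so $\theta_{l+1}>1/3$. Put $\rho_l=a_l^2t_{l+1}$. Let $e(l)$ be the first steep $e>l$ with $\rho_e\ge\rho_l/2$, or $K$ if there is none. Define
$$J_l=\{l+1,\dots,e(l)\},\qquad z^l_i=\mathbf 1\{i\in J_l\}\log r_l.$$
To see that $z^l$ is an alternative, the only point to check is the order of slots $e$ and $e+1$ when $e=e(l)<L$. This order is preserved because
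$$1-1/r_l=a_l/\theta_l\le\tfrac32(1-\theta_e)<b_e/\kappa_e.$$

Let $u_{i,m}=\kappa_m/(1-\mu_{i,m})$. The alternative $z^l$ changes $y=\mu_{i,m}$ only if $J_l$ contains exactly one of $i$ and $m$. If $i\in J_l$, then $1-y\le1-r_ly+a_l\le2(1-r_ly)$, and Fact 9 gives
$$d(y,r_ly)\le\frac{y\,a_l^2}{\theta_l\theta_{l+1}(1-r_ly)}\le3a_l^2u_{i,m}.$$
If $m\in J_l$, then
$$d(y,y/r_l)\le\frac{y\,a_l^2}{\theta_l\theta_{l+1}(1-y/r_l)}\le\tfrac92a_l^2u_{i,m}.$$

If $l<l'$ and $J_l\cap J_{l'}\ne\emptyset$, then $l'<e(l)$, so $\rho_{l'}<\rho_l/2$. Hence the values $\rho_l$ of any family of intervals with a common point sum to at most twice their maximum.

Fix a pair $(i,m)$ with $m\le L$. Put $A=\min(i,m)$ and $B=\max(i,m)$, and let $\bar\rho$ be the largest $\rho_l$ over steep $l\in[A,B)$, or zero if there is none. An interval containing $B$ but not $A$ has $l\in[A,B)$, so $\rho_l\le\bar\rho$. An interval containing $A$ but not $B$ has $e(l)\in[A,B)$, so $\rho_l\le2\bar\rho$. The pair therefore contributes at most
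$$\tfrac92u_{i,m}(2\bar\rho+4\bar\rho)=27\,u_{i,m}\bar\rho$$
to $\sum_{l\text{ steep}}t_{l+1}D_v(z^l)$.

Suppose that $\bar\rho>0$, and let $l$ attain it. For $k\le l$, Fact 9 gives $d(\mu_{l+1,k},\mu_{l,k})\ge a_l^2u_{l+1,k}/2$, and so
$$\rho_lu_{l+1,k}\le2G_{l+1,k}.$$
For a promotion, $u_{i,m}\le u_{l+1,m}$ and $G_{l+1,m}\le G_{i,m}$, so its contribution is at most $54G_{i,m}$. For a demotion, steepness gives
$$1-\mu_{l+1,l}\le1-\kappa_l+2\kappa_l(1-\theta_l)\le1-\kappa_{l+1}.$$
Thus $u_{i,m}\le\kappa_{l+1}/(1-\kappa_{l+1})\le u_{l+1,l}$, and its contribution is at most $54a_lb_l$.

Apply (3) with $\alpha_1=\dots=\alpha_{L-1}=1$ to the promotions, and with $\alpha_1=\dots=\alpha_{L-1}=0$ to the demotions. The total is at most $108\Delta(v)$, so $\sum_{l\text{ steep}}t_{l+1}\le108C^*$. Adding the three parts gives $S\le112C^*$. □

## D Proof of Theorem 6

Call $w$ *dense* if $q_{i,m}>0$ for all $(i,m)\in\mathcal P$ and $w$ has at least $\max\{L(K-L),KL/4\}$ positive entries. This is an open condition on $w\in[0,\infty)^{\mathcal V}$.

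For a large number $M$, put $g_m=M^{L+1-m}$ for $m\le L+1$, and
$$\bar\theta=1-1/g_1,\qquad\bar\kappa_m=\frac1{\bar\theta+1/g_m}\quad(m\le L).$$
Then $1=\bar\kappa_1>\dots>\bar\kappa_L$ and $\bar\kappa_m/(1-\bar\theta\bar\kappa_m)=g_m$. With $\bar\kappa_{L+1}=0$, the differences $\bar b_m=\bar\kappa_m-\bar\kappa_{m+1}$ satisfy $\bar b_m\sim1/g_{m+1}$ as $M\to\infty$.

Let $P_m=1$ for $m<L$. Let $P_L=1$ if $K=L+1$, and $P_L=1/2$ otherwise. Set
$$\gamma_m=P_m\,g_mg_{m+1}\quad(m\le L),\qquad\gamma_m=0\quad(m>L).$$
For small $\eta>0$, let $\mathcal U_\eta$ be the nonempty open set of instances with
$$|\theta_1-\bar\theta|<\eta,\qquad|a_l/\eta-\gamma_l|<\eta\ \ (l<K),\qquad|\kappa_m-\bar\kappa_m|<\eta\ \ (m\le L).$$

With $n_{k,l}$ as in the proof of Lemma 1, define
$$\Delta^0(v)=\sum_{k\le L}\sum_{l<K}\bar b_k\gamma_l\,n_{k,l},\qquad E_v(\xi)=\sum_{m\le L}g_m(\xi_{v_m}-\xi_m)^2,\qquad E_w=\sum_vw_vE_v.$$
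Every $v\in\mathcal V$ has $n_{k,k}>0$ for some $k\le L$, so $\Delta^0>0$ on $\mathcal V$. The limit program is
$$\min_{w\ge0}\ \sum_vw_v\Delta^0(v)\quad\text{s.t.}\quad E_w(\xi)\ge1\ \text{ whenever }\xi_j-\xi_{p(j)}\ge\gamma_{p(j)}\text{ for some }j.\tag{10}$$
The form $E_w$ is the energy of a network on $\{1,\dots,K\}$ in which the pair $(i,m)$ contributes conductance $g_mq_{i,m}$ between $i$ and $m$. For feasible $w$ this network is connected, since otherwise a multiple of the indicator of a component would violate the constraint.

**Lemma 11.** (Small-gap limit) *Fix $M$. Along a sequence $\eta\to0$, let $w^\eta$ solve (1) for some instance in $\mathcal U_\eta$. Then $\eta^2w^\eta/(2\bar\theta)$ is bounded, and all its limit points solve (10).*

**Lemma 12.** (Density in the limit) *For all large $M$, every optimal solution of (10) is dense.*

*Proof of Theorem 6.* Fix $M$ as in Lemma 12. By Lemma 11 and openness, for all small $\eta$ every optimal solution of (1) on every instance in $\mathcal U_\eta$ is dense.

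Fix such an instance. By compactness, there is $\epsilon>0$ such that every feasible $w$ of cost at most $C^*+\epsilon$ has $q_{i,m}>\epsilon$ on $\mathcal P$ and has the required number of entries larger than $\epsilon$. For an algorithm as in the theorem, the vectors $(\mathbb E[N_v(T)]/\log T)_{v\in\mathcal V}$ are bounded. By (2), their limit points are feasible, and these have cost at most $C^*+\epsilon$. Both claims follow. □

*Proof of Lemma 11.* We have $\Delta(v)/\eta\to\Delta^0(v)$ and $(\bar\theta/\eta)\log(\theta_{p(j)}/\theta_j)\to\gamma_{p(j)}$. A Taylor expansion gives, uniformly for bounded $\xi$,
$$\frac{2\bar\theta}{\eta^2}\,D_v(\eta\xi/\bar\theta)\to E_v(\xi).\tag{11}$$
If $\xi_1=0$ and $\xi_j-\xi_{p(j)}>\gamma_{p(j)}$, then $\eta\xi/\bar\theta$ is an alternative for small $\eta$. By (11), continuity and translation invariance, every limit point of $\eta^2w^\eta/(2\bar\theta)$ is feasible for (10).

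Conversely, let $w$ be feasible for (10) and let $c>1$. We claim that $2c\bar\theta w/\eta^2$ is feasible for (1) when $\eta$ is small. Otherwise some alternatives $x^\eta$ violate the constraint along a subsequence. Each pair with $q_{i,m}>0$ then has divergence $O(\eta^2)$, so $x^\eta_i-x^\eta_m=O(\eta)$ by Pinsker's inequality. The network is connected and $x^\eta_1=0$, so $\bar\theta x^\eta/\eta$ is bounded. A limit point $\xi$ satisfies $\xi_j-\xi_{p(j)}\ge\gamma_{p(j)}$ for some $j$, while $cE_w(\xi)\le1$ by (11). This is a contradiction.

The limit superior of the $\Delta^0$-cost of $\eta^2w^\eta/(2\bar\theta)$ is therefore at most the value of (10). Since $\Delta^0>0$, the lemma follows. □

*Proof of Lemma 12.* Suppose that along a sequence $M\to\infty$ there are optimal solutions $w$ that are not dense. Constants in $O(\cdot)$ depend only on $K$.

**Step 1: Dual points.** Let $\Lambda$ be the Laplacian of the network. For $j\ge2$, let $\phi^j$ solve $\Lambda\phi^j=\mathbf 1_j-\mathbf 1_{p(j)}$ with $\phi^j_L=0$. The constraints of (10) say that the effective resistances $R_j=\phi^j_j-\phi^j_{p(j)}$ satisfy $R_j\le\gamma_{p(j)}^2$.

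On connected networks, each $R_j$ is smooth and convex in $w$, with $\partial R_j/\partial w_v=-E_v(\phi^j)$. The point $2w$ satisfies the resistance constraints strictly. The KKT conditions therefore give multipliers $\nu_j\ge0$, with $R_j=\gamma_{p(j)}^2$ whenever $\nu_j>0$, such that the points $y_i=(\sqrt{\nu_j}\,\phi^j_i)_{j=2}^K$ satisfy
$$V(v):=\sum_{m\le L}g_m\|y_{v_m}-y_m\|^2\le\Delta^0(v),\quad\text{with equality if }w_v>0.\tag{12}$$
Note that $y_L=0$. By Lemma 1, $\Delta^0(v^{i,m})\sim\bar b_m\gamma_m\sim P_mg_m$. Thus
$$\|y_i-y_m\|^2\le P_m+o(1)\qquad(m\le p(i)).\tag{13}$$
All squared distances are at most $2+o(1)$. For two indices larger than $L$, this follows from $P_L=1/2$ and the triangle inequality.

**Step 2: Allocations in the support.** Call a demotion $(i,m)$ *long* if $i<L$ and $m\ge i+2$. Apply (3) to $\Delta^0$ with all $\alpha_l=1$. It shows that $\Delta^0(v)$ is at least the sum of $\Delta^0(v^{i,m})$ over the promotions of $v$, plus $\bar b_{i+1}\gamma_i\sim Mg_i$ for each long demotion $(i,m)$. A long demotion contributes only $O(g_i)$ to $V(v)$.

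The other terms of $V(v)$ come from promotions and from demotions $(k,k+1)$ with $k<L$. Such a demotion implies $n_{k,k}\ge1$. Then $v$ has a promotion $(i,m)$ with $m\le k<i$, and $v^{i,m}$ also contains the pair $(k,k+1)$. These other terms therefore sum to at most
$$\sum_{\text{promotions}}V(v^{i,m})\le\sum_{\text{promotions}}\Delta^0(v^{i,m}).$$

For large $M$, equality in (12) thus has two consequences for each $v$ with $w_v>0$. First, $v$ has no long demotion. This gives $n_{k,k}\le1$, that is,
$$\text{for each }k\le L,\ v\text{ has at most one promotion }(i,m)\text{ with }m\le k<i.\tag{14}$$
Second, $V(v^{i,m})=\Delta^0(v^{i,m})$ for each promotion of $v$. Since $V(v^{i,m})=g_m\|y_i-y_m\|^2+O(g_m/M)$,
$$\|y_i-y_m\|^2=P_m+o(1)\qquad\text{if }m\le p(i)\text{ and }q_{i,m}>0.\tag{15}$$

**Step 3: Sizes of the conductances.** For $m\le p(i)$, put $c_{i,m}=g_mq_{i,m}$ and $c_m=\sum_{i>m}c_{i,m}$. By Step 2, the only other conductances come from the demotions $(k,k+1)$, and each is at most $(c_1+\dots+c_k)/M$.

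By Kirchhoff's law, the $j$-th coordinate of $(\Lambda y)_i$ is $\sqrt{\nu_j}\,(\mathbf 1\{i=j\}-\mathbf 1\{i=p(j)\})$. The number $\sqrt{\nu_j}R_j$ is a coordinate of $y_j-y_{p(j)}$, so $\sqrt{\nu_j}=O(\gamma_{p(j)}^{-2})$.

Let $e_2,\dots,e_K$ be the coordinate vectors. For $m<L$ with $c_m>0$, put $\pi_{i,m}=c_{i,m}/c_m$ and $z_m=\sum_{i>m}\pi_{i,m}y_i$. The law at node $m$ reads
$$c_m(y_m-z_m)=\sqrt{\nu_m}\,e_m-\sqrt{\nu_{m+1}}\,e_{m+1}+O(c_1+\dots+c_{m-1}+c_m/M),\tag{16}$$
where the first term is absent for $m=1$. By (15) and the bound on all distances,
$$\begin{aligned}\|y_m-z_m\|^2&=\sum_i\pi_{i,m}\|y_m-y_i\|^2-\frac12\sum_{i\ne i'}\pi_{i,m}\pi_{i',m}\|y_i-y_{i'}\|^2\\&\ge1-(1-1/K)-o(1)=1/K-o(1).\end{aligned}$$
Since $\gamma_k^{-2}=o(\gamma_m^{-2})$ for $k<m\le L$, induction on $m$ in (16) gives $c_m=O(\gamma_m^{-2})$ for all $m<L$.

Now test the constraint of (10) with $\gamma_m$ times the indicator of $\{i>m\}$, and with $\gamma_L$ times the indicator of $\{j\}$. We obtain
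$$c_m\ge(1-o(1))\gamma_m^{-2}\quad(m<L),\qquad c_{j,L}\ge(1-o(1))\gamma_L^{-2}\quad(j>L).\tag{17}$$
In particular, $q_{j,L}>0$ for all $j>L$.

**Step 4: The regular simplex.** Pass to a subsequence along which all $y_i$ and $\pi_{i,m}$ converge. In this step, these symbols denote the limits.

Dividing Kirchhoff's law at $j>L$ by $c_{j,L}$ shows that $y_j$ is a multiple of $e_j$, and $\|y_j\|^2=P_L$ by (15). Dividing (16) by $c_m$ and using (17) shows that $y_m-z_m$ is a multiple of $e_{m+1}$ for $m<L$. By backward induction, all $y_i$ with $i>m$ lie in the span of $e_{m+2},\dots,e_K$. Therefore
$$\|y_m-y_i\|^2=\|y_m-z_m\|^2+\|z_m-y_i\|^2\le1\qquad(i>m),\tag{18}$$
with equality whenever $\pi_{i,m}>0$, by (13) and (15).

Let $B_m=\{i:(i,m)\in\mathcal P\}$. We prove the following by backward induction on $m<L$: the points $y_i$ with $i>m$ are affinely independent, and those with $i\in B_m$ are at mutual distance one. For $m=L-1$, this follows from the choice of $P_L$.

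Assume the statement for $m$. Let $N=|B_m|$, and let $\bar y$ be the centroid of the points indexed by $B_m$. Each of them has squared distance $\varrho=(N-1)/(2N)$ from $\bar y$. If $L\notin B_m$, then $K-L\ge2$, and (13) gives
$$\|y_L-\bar y\|^2=\frac1N\sum_{i\in B_m}\|y_L-y_i\|^2-\varrho\le1-\frac{K-L}{2N}-\varrho\le\varrho.$$
So $\|y_i-\bar y\|^2\le\varrho$ for all $i>m$.

By (18), the maximum $\sigma=\max_{i>m}\|y_i-z_m\|^2$ is attained at every $i$ with $\pi_{i,m}>0$. Hence
$$\varrho+\|z_m-\bar y\|^2=\frac1N\sum_{i\in B_m}\|y_i-z_m\|^2\le\sigma=\sum_i\pi_{i,m}\|y_i-z_m\|^2\le\varrho-\|z_m-\bar y\|^2.$$
It follows that $z_m=\bar y$, and affine independence gives $\pi_{i,m}=1/N$ for every $i\in B_m$.

By (18), $\|y_m-z_m\|^2=1-\varrho>0$. Thus $y_m$ lies outside the affine hull of the later points, and it is at distance one from each $y_i$ with $i\in B_m$. This completes the induction.

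**Step 5: Counting.** For large $M$ in the subsequence, we have shown that $q_{i,m}>0$ on all of $\mathcal P$. By (14), for each $k\le L$ the support of $w$ has at least $|\{(i,m)\in\mathcal P:m\le k<i\}|$ elements.

For $k=L$ this number is $L(K-L)$, which is at least $KL/4$ when $L\le K/2$. When $L>K/2$, take also $k=\lfloor K/2\rfloor$. If $K=L+1$, the number is $k(K-k)\ge KL/4$. If $K\ge L+2$, it is $k(K-k-1)\ge K(K-2)/4\ge KL/4$. So $w$ is dense, which is a contradiction. □
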